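\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Noise Threshold of\\ Spectrally-Normalized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PAC-Bayes margin bound of Neyshabur, Bhojanapalli and Srebro rests on the amount of Gaussian weight noise that a ReLU network tolerates. We determine the largest amount that any network can tolerate. For unit spectral norms, large width $h$ and depth much larger than $\ln h$, the critical standard deviation is $1.781\ldots/\sqrt h$. Above it, every network forgets its input. Below it, every ReLU function and every Boolean circuit has a reliable implementation. Consequently, a better analysis of this perturbation can reduce the KL term to $0.1575\ldots$ times the width times the sum of the stable ranks, and no further.
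\end{abstract}

\section{Introduction}

A common explanation for the generalization of large neural networks is that training finds flat solutions, whose predictions survive a random perturbation of the weights. The PAC-Bayes theorem \citep{mcallester} makes this quantitative: the more noise a network tolerates, the better its generalization bound. It is therefore natural to ask how flat a network can be.

\citet{nbs} showed that a ReLU network of depth $d$ and width $h$, whose layers $W_i$ have spectral norm $\beta$, tolerates Gaussian noise of standard deviation $\sigma$ if $\sigma\sqrt h/\beta$ is a small multiple of $\gamma/(dB\beta^d\sqrt{\ln(dh)})$. Here $\gamma$ is the margin and $B$ bounds the norm of the input. The resulting KL term is
\begin{equation}\label{eq:nbs}
K\cdot h\sum_{i=1}^d\frac{\norm{W_i}_F^2}{\norm{W_i}_2^2},
\qquad
K=\Theta\left(\frac{B^2d^2\ln(dh)\prod_i\norm{W_i}_2^2}{\gamma^2}\right).
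\end{equation}
The factor $K$ comes from a worst-case perturbation bound, and it can be exponential in the depth.

\citet{exploring} and \citet{nk} replaced this worst-case analysis by conditions on the activations and Jacobians of the given network. Such results are sufficient conditions for tolerating noise. They leave open how small $K$ could become for the most favorable weights and data.

\citet{vn} asked the corresponding question for Boolean gates that fail at random. Exact noise thresholds are known for several classes of formulas \citep{hw,ep}. For ReLU networks, critical variances have been computed when the weights themselves are random \citep{he,schoenholz,pretorius}. We know of no exact threshold that allows arbitrary weights.

In this paper we find that threshold. Let $g$ be a standard normal variable, let $\tau_*=0.2760\ldots$ solve $\E(g-\tau_*)_+=\tau_*$, and put
\[
q_*=\E(g-\tau_*)_+^2=0.3150\ldots
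\]
For large $h$ and $d\gg\ln h$, the critical value of $\sigma\sqrt h/\beta$ is $q_*^{-1/2}=1.781\ldots$

Above the threshold, no perturbed network does appreciably better than a constant prediction on any data set (Theorem~\ref{thm:lower}). This remains true when norms and noise levels vary between layers. Below the threshold, every function computed by a ReLU network has a wide and deep implementation that meets the uniform perturbation condition of \citet{nbs} (Theorem~\ref{thm:function}). Hence the best possible value of $K$ in \eqref{eq:nbs} is $q_*/2=0.1575\ldots$. These two theorems also give the exact threshold at logarithmic depth. Below the threshold one can even simulate any layered Boolean circuit, with constant overhead in depth and logarithmic overhead in width (Theorem~\ref{thm:circuit}). Transmitting one bit and carrying out a general computation thus have the same threshold.

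The initialization rule of \citet{he} would suggest the value $\sqrt2$. The true value is larger because rectified noise has a positive mean, which the next layer can use to switch units off. The main step is to show that uniform inhibition of this kind is optimal among all choices of weights. We do so with a potential function and an inequality for a single unit (Lemma~\ref{lem:unit}).

\subsection{Preliminaries}

We use the model of \citet{nbs}. The network is $f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x))$, where $\phi$ is the ReLU and there are no bias terms. It maps $\R^n$ to $\R^k$, and here all hidden layers have exactly $h$ units. We write $|\cdot|$ for the Euclidean norm and $\one$ for the all-ones vector. The losses $L_\gamma$ and $\widehat L_\gamma$ are the population and training frequencies with which the score of the correct label fails to exceed all other scores by more than $\gamma$.

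\paragraph{Weight noise.} The perturbation $u=(U_1,\dots,U_d)$ has independent entries, those of $U_i$ being $\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$. The \emph{signal-to-noise ratio} of layer $i$ is
\[
q_i=\frac{\norm{W_i}_2^2}{h\sigma_i^2}.
\]
We use Gaussian concentration in its standard form \citep{blm}. If $X$ is a $1$-Lipschitz function of a standard normal vector, then $\operatorname{Var}X\le1$, and each of the events $\pm(X-\E X)\ge r$ has probability at most $e^{-r^2/2}$.

\paragraph{The threshold.} For $t\in\R$ define
\[
p(t)=\P[g>t],\qquad \mu(t)=\E\,\phi(g-t),\qquad \psi(t)=\E\,\phi(g-t)^2,
\]
so that $\psi'=-2\mu$ and $\mu'=-p$. For $\lambda\ge1$ let $\tau=\tau(\lambda)$ be the unique solution of $\mu(\tau)=\lambda\tau$, and set
\[
Q(\lambda)=\frac{\psi(\tau)}{\lambda^2},\qquad q_c(d,h)=Q\bigl(h^{1/(2d)}\bigr).
\]
Then $Q(1)=q_*$, and $q_c(d,h)\to q_*$ as $d/\ln h\to\infty$. Since $0<\tau\le\mu(0)<0.4$, while $p(0.4)>0.34$ and $\psi(0.4)>0.25$, we have
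\begin{equation}\label{eq:range}
\tfrac13\le p(\tau)\le\tfrac12,\qquad \tfrac14\le\psi(\tau)\le\tfrac12 .
\end{equation}

\subsection{PAC-Bayesian framework}

Noise tolerance leads to generalization through the following lemma.

\begin{lem}[\citealp{nbs}]\label{lem:nbs}
Fix a prior $P$ on the weights, independent of the data, and fix $\gamma,\delta>0$. Suppose that inputs have norm at most $B$. With probability at least $1-\delta$ over a sample of size $m$, every $w$ and every random perturbation $u$ with
\begin{equation}\label{eq:cond}
\P_u\Bigl[\max_{|x|\le B}|f_{w+u}(x)-f_w(x)|_\infty<\gamma/4\Bigr]\ge\tfrac12
\end{equation}
satisfy
\[
L_0(f_w)\le\widehat L_\gamma(f_w)+4\sqrt{\frac{KL(w+u\|P)+\ln(6m/\delta)}{m-1}}.
\]
\end{lem}

To obtain \eqref{eq:nbs}, one rescales the layers to have equal spectral norms and takes both $P$ and the law of $u$ to be $\mathcal N(0,\sigma^2I)$. All the $q_i$ then have a common value $q$, and
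\[
KL(w+u\|P)=\frac{|w|^2}{2\sigma^2}=\frac q2\cdot h\sum_{i=1}^d\frac{\norm{W_i}_F^2}{\norm{W_i}_2^2}.
\]
So $K=q/2$, and the question is how small $q$ can be.

\section{Noise Threshold}

\subsection{Above the threshold}

We show that the noise makes the activations grow faster than the weights can separate two inputs. A single layer can slow this growth considerably if its input is aligned with a fixed direction $v$ that it uses for inhibition. We therefore track $|a|^2-\kappa\ip va^2$ in place of the squared norm of the activation vector $a$. The next lemma identifies the right $\kappa$.

\begin{lem}[Single-Unit Inequality]\label{lem:unit}
Let $\lambda\ge1$, $\tau=\tau(\lambda)$ and $Q=Q(\lambda)$. Define
\[
\kappa=\frac1{\lambda+p(\tau)},\qquad H=\psi-\kappa\mu^2,\qquad \nu=Q-\kappa\tau^2.
\]
Then $\kappa\le3/4$ and $0<\nu\le Q\le1/2$. The function $H$ is convex, $\psi/4\le H\le\psi$, and for all $t\in\R$ and $q\ge0$,
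\begin{equation}\label{eq:unit}
H(t)\ \ge\ \lambda^2e^{(Q-q)/\nu}\,(q-\kappa t^2).
\end{equation}
\end{lem}

Equality holds in \eqref{eq:unit} at $(t,q)=(\tau,Q)$. Convexity lets us pass from one unit to a whole layer.

\begin{lem}[Growth Bound]\label{lem:growth}
Let $h$ exceed an absolute constant, and let $\kappa,H$ be as in Lemma~\ref{lem:unit}. Let $\mathbf t,v\in\R^h$, where $|v|\le1$ and the entries of $\mathbf t$ have average $\bar t\le\sqrt{\ln h}$. If $\mathbf g$ is a standard normal vector and $a=\phi(\mathbf g-\mathbf t)$, then with probability at least $1-h^{-2}$,
\[
|a|^2-\kappa\ip va^2\ \ge\ (1-h^{-1/8})\,h\,H(\bar t).
\]
\end{lem}

Both lemmas are proved in Section~\ref{sec:proofs}. They give the following lower bound.

\begin{thm}[Lower Bound]\label{thm:lower}
For every $\eps\in(0,1)$ there is an $N$ such that the following holds for all $d,h\ge N$, all $n,k$, all weights $w$ and all noise levels $\sigma_i$. If
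\[
\frac1d\sum_{i=1}^dq_i\le(1-\eps)\,q_c(d,h),
\]
then on every training set
\[
\E_u\,\widehat L_0(f_{w+u})\ \ge\ 1-\pi-\eps,
\]
where $\pi$ is the frequency of the most common label.
\end{thm}

\begin{proof}
We write the forward pass as a Markov chain and select an interval of layers on which the noise dominates. We then bound the growth of the activations on that interval, and use it to couple the chains of two inputs.

\emph{The chain.} Let $M_i=W_i/\sigma_i$, so that $\norm{M_i}_2^2=hq_i$. For $x\ne0$ put $z_0=x/|x|$ and
\[
y_i=M_iz_{i-1}+\mathbf g_i,\qquad z_i=\frac{\phi(y_i)}{|\phi(y_i)|},
\]
where $\mathbf g_i=U_iz_{i-1}/\sigma_i$. If $\phi(y_i)=0$, let $z_i$ be the first basis vector. The $\mathbf g_i$ are independent standard normal vectors, and $f_{w+u}(x)$ is a nonnegative multiple of $y_d$.

We will prove that the laws of $y_d$ for any two nonzero inputs are within $\eps$ in total variation. This suffices, for the following reason. Fix a nonzero input, and let $\omega_j$ be the probability that its $y_d$ has a strict maximum in coordinate $j$. Any example with label $j$ is then classified correctly with probability at most $\omega_j+\eps$. Since $\sum_j\omega_j\le1$, the expected accuracy is at most $\pi+\eps$. We may assume that all $q_i>0$, since otherwise the law of $y_d$ does not depend on the input.

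\emph{The interval.} Apply Lemma~\ref{lem:unit} with $\lambda=h^{1/(2d)}$, and set
\[
\ell_i=2\ln\lambda+\frac{Q-q_i}{\nu}-\frac\eps2,\qquad D=\ln\frac{8h}{\eps^2}.
\]
The hypothesis and $\nu\le Q$ give $\sum_i\ell_i\ge\ln h+\eps d/2$, which is at least $D$ for large $N$. Let $I=\{i_0,\dots,i_1\}$ be a shortest interval with $\sum_{i\in I}\ell_i\ge D$.

We have $|I|\le2h$. Indeed, if $d>2h$, split the layers into intervals with lengths between $h$ and $2h$. On one of them the average of $\ell_i$ is at least $\eps/2$, so the sum is at least $\eps h/2\ge D$.

For $i\in I$, the parts of $I$ on either side of $i$ each have sum less than $D$, so $\ell_i\ge-D$. For large $N$ it follows that
\begin{equation}\label{eq:qsmall}
q_i\le Q+\nu(2\ln\lambda+D)\le\tfrac12\Bigl(1+\frac{\ln h}{d}+D\Bigr)\le\ln h\qquad(i\in I).
\end{equation}

\emph{Growth.} For $1\le i<d$ let $v_{i-1}=M_i^\top\one/(h\sqrt{q_i})$, and let $v_{d-1}=0$. These are deterministic vectors of norm at most one. Put
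\[
V_i=1-\kappa\ip{v_i}{z_i}^2\in[1/4,1].
\]
Let $i_0\le i<i_1$ and condition on $z_{i-1}$. The entries of $\mathbf t=-M_iz_{i-1}$ have average $\bar t=-\sqrt{q_i}\ip{v_{i-1}}{z_{i-1}}$. Thus $q_i-\kappa\bar t^{\,2}=q_iV_{i-1}$, and $\bar t\le\sqrt{\ln h}$ by \eqref{eq:qsmall}. Apply Lemma~\ref{lem:growth} with $v=v_i$, then \eqref{eq:unit} with $q=q_i$, and use $1-h^{-1/8}\ge e^{-\eps/2}$. With probability at least $1-h^{-2}$ this gives
\[
|\phi(y_i)|^2\,V_i\ \ge\ e^{\ell_i}\,hq_i\,V_{i-1}.
\]
The factors $V_i$ telescope. With probability at least $1-2/h$, therefore,
\begin{equation}\label{eq:prod}
\prod_{i=i_0}^{i_1-1}\frac{|\phi(y_i)|^2}{hq_i}\ \ge\ \frac14\exp\Bigl(\sum_{i=i_0}^{i_1-1}\ell_i\Bigr).
\end{equation}

\emph{Coupling.} Run the chains $(y_i,z_i)$ and $(y_i',z_i')$ of two inputs with the same vectors $\mathbf g_i$ for $i<i_1$. This preserves the law of each chain. With probability at least $1-4/h$ both satisfy \eqref{eq:prod}, and we work on this event. For nonzero vectors $a,a'$,
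\[
|a-a'|^2=(|a|-|a'|)^2+|a||a'|\,\Bigl|\frac a{|a|}-\frac{a'}{|a'|}\Bigr|^2 .
\]
Since $\phi$ is $1$-Lipschitz, for $i_0\le i<i_1$ we get
\[
|z_i-z_i'|^2\le\frac{hq_i}{|\phi(y_i)|\,|\phi(y_i')|}\,|z_{i-1}-z_{i-1}'|^2 .
\]
Starting from $|z_{i_0-1}-z'_{i_0-1}|^2\le4$ and using \eqref{eq:prod},
\[
|z_{i_1-1}-z'_{i_1-1}|^2\le16\exp\Bigl(-\sum_{i=i_0}^{i_1-1}\ell_i\Bigr).
\]
Inequality \eqref{eq:unit} at $t=0$ gives $q_{i_1}e^{\ell_{i_1}}\le H(0)\le1/2$. Hence
\[
|M_{i_1}(z_{i_1-1}-z'_{i_1-1})|^2\le8he^{-D}=\eps^2 .
\]
Two normal laws with identity covariance and means at distance at most $\eps$ are within $\eps/2$ in total variation. So the laws of $y_{i_1}$ and $y'_{i_1}$ are within $\eps/2+4/h\le\eps$. The remaining layers apply the same Markov kernel to both, which cannot increase this distance.
\end{proof}

Theorem~\ref{thm:lower} makes no reference to the prior, so it applies wherever the prior is centered.

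\begin{cor}[KL Lower Bound]\label{cor:kl}
Let $\eps<1/6$ and $d,h\ge N(\eps)$. Let $u\sim\mathcal N(0,\sigma^2I)$ and $P=\mathcal N(w^0,\sigma^2I)$. Suppose that one of the following holds:
\begin{enumerate}
\item $\E_u\widehat L_0(f_{w+u})<1-\pi-\eps$ on some training set;
\item condition \eqref{eq:cond} holds, and $f_w$ assigns three different labels, each with margin greater than $\gamma$, to three inputs of norm at most $B$.
\end{enumerate}
Then
\[
KL(w+u\|P)\ \ge\ (1-\eps)\,\frac{q_c(d,h)}2\cdot h\cdot\frac{\sum_i\norm{W_i-W_i^0}_F^2}{\frac1d\sum_i\norm{W_i}_2^2}.
\]
\end{cor}

\begin{proof}
In the second case the three inputs form a training set with $\pi=1/3$ and expected error at most $1/2$, so the first case applies. Theorem~\ref{thm:lower} gives $\frac1d\sum_i\norm{W_i}_2^2>(1-\eps)q_c(d,h)h\sigma^2$. Substitute this into $KL=|w-w^0|^2/(2\sigma^2)$.
\end{proof}

When $w^0=0$ the last fraction is at least $d$, and for equal spectral norms it is the sum in \eqref{eq:nbs}. With only two labels, the second case goes through if the probability in \eqref{eq:cond} exceeds $1/2+\eps$.

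\subsection{Below the threshold}

Fix $\eps>0$ and $\lambda\ge1$, and put
\begin{equation}\label{eq:params}
\theta=(1+\eps)^{-1/2},\qquad \rho=\lambda\sqrt\theta,\qquad \sigma=\frac{\theta}{\sqrt{Q(\lambda)h}}\le\frac{2\lambda}{\sqrt h}.
\end{equation}
Take a \emph{core} network with layers $A_1,\dots,A_d$, where $\norm{A_i}_2\le1$. Fill each hidden layer up to width $h$ with a \emph{pool} of further units, and define the padded network by
\[
W_1=\begin{pmatrix}A_1\\0\end{pmatrix},\qquad
W_i=\begin{pmatrix}A_i&0\\0&-\frac\theta h\one\one^\top\end{pmatrix}\quad(1<i<d),\qquad
W_d=\begin{pmatrix}A_d&0\end{pmatrix}.
\]
It computes the same function as the core, and $\norm{W_i}_2\le1$. We perturb all entries at level $\sigma$, including the zero entries, so $q_i\le(1+\eps)Q(\lambda)$. Without noise the pool is silent. With noise it inhibits itself, and the next lemma bounds its growth.

\begin{lem}[Inhibition Bound]\label{lem:pool}
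There are $c,C>0$, depending only on $\eps$, with the following property. Suppose that $h\ge C$ and that the hidden layers of the core have at most $ch$ units. Fix an input $x\ne0$. Let $a_i$ be the activation vector of hidden layer $i$ in the perturbed padded network, let $s_i$ be its core part, and let $a_0=s_0=x$. With probability at least $1-de^{-ch}$,
\[
|a_i|\le C\max_{0\le j\le i}\rho^{\,i-j}|s_j|\qquad\text{for all }0\le i<d.
\]
\end{lem}

The proof is in Section~\ref{sec:proofs}. The pool affects the core only through the size of the noise:
\begin{equation}\label{eq:core}
s_i=\phi\bigl(A_is_{i-1}+\sigma|a_{i-1}|\,\xi_i\bigr),
\end{equation}
where $\xi_i$ is a standard normal vector. The output obeys the same formula without $\phi$.

\begin{thm}[Matching Construction]\label{thm:function}
Fix $\eps,B>0$ and a nonzero function $F$ computed by a ReLU network with at least two layers. Let $h\to\infty$ with $(\ln\ln h)^2\le d\le h^{1/4}$. There are networks $w$ of depth $d$ and width $h$ with $f_w=F$ and equal spectral norms, and a common noise level with $q_i=(1+\eps)q_c(d,h)$ for all $i$, such that
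\[
\max_{|x|\le B}|f_{w+u}(x)-f_w(x)|\longrightarrow0\quad\text{in probability}.
\]
In particular \eqref{eq:cond} eventually holds for every fixed $\gamma>0$, and the constant in Corollary~\ref{cor:kl} is optimal.
\end{thm}

\begin{proof}
We may assume that the layers of $F$ have spectral norm one. The scale of $F$ can be restored at the end by multiplying all weights and $\sigma$ by a common factor, which leaves the $q_i$ unchanged. Insert identity layers before the last layer to reach depth $d$, and pad this core with $\lambda=h^{1/(2d)}$. Then $\norm{W_i}_2=1$ and $q_i=(1+\eps)q_c(d,h)$.

Fix a unit input $x$ and a number $r$ that is large compared with the fixed dimensions of the core. Except with probability $d(e^{-ch}+e^{-r^2/4})$, the conclusion of Lemma~\ref{lem:pool} holds and $|\xi_i|\le r$ for all $i$. Put $\zeta=Cd\sigma r\max(1,\rho^{d-1})$. By \eqref{eq:params} and $\lambda^d=\sqrt h$,
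\begin{equation}\label{eq:zeta}
\zeta\le2Cdr\max\bigl(h^{-1/2+1/(2d)},\ \theta^{(d-1)/2}\bigr).
\end{equation}
Suppose $\zeta\le1/2$, and let $s_i^*$ be the noiseless core activations, which have norm at most one. We claim that $|s_i-s_i^*|\le2\zeta i/d$. If this holds up to layer $i$, then $|s_j|\le2$ for $j\le i$, so $|a_i|\le2C\max(1,\rho^{d-1})$. By \eqref{eq:core} the next layer adds at most $2\zeta/d$ to the error. This proves the claim, and gives $|f_{w+u}(x)-f_w(x)|\le2\zeta$.

It remains to make the estimate uniform in $x$. The standard bound on the norm of a Gaussian matrix gives $\norm{U_i}_2\le3\sigma\sqrt h\le6\lambda$ for all $i$, except with probability $de^{-h/2}$. On this event $f_{w+u}-f_w$ has Lipschitz constant at most $2\cdot7^d\sqrt h$. Take a net of the unit sphere with mesh $7^{-d}/h$ and at most $(3\cdot7^dh)^n$ points. Let $r=C'\sqrt{d+\ln h}$, where $C'$ is a large constant depending on $F$. The total failure probability over the net tends to zero, and the range of $d$ makes \eqref{eq:zeta} tend to zero. With probability tending to one, the error on the sphere is thus at most $2\zeta+2/\sqrt h$. Homogeneity extends this to the ball.
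\end{proof}

In Theorem~\ref{thm:function} the function is fixed while the network grows. The same noise level also permits computations that grow with the network. By a \emph{layered circuit} of width $J$ and depth $T$ we mean one with at most $J$ input bits, $T$ layers of at most $J$ gates, and one output bit. Each gate is the NOR of one or two wires of the previous layer, and each wire feeds at most two gates. Every Boolean function has such a circuit.

\begin{thm}[Reliable Computation]\label{thm:circuit}
For every $\eps>0$ there is a $C_\eps$ such that the following holds. Take a layered circuit of width $J$ and depth $T$, a number $\delta\in(0,1/2)$, and $h\ge C_\eps J\ln(JT/\delta)$. There is a network of width $h$ and depth at most $C_\eps T$, with $\norm{W_i}_2\le1$, that computes the circuit under noise of variance $1/((1+\eps)q_*h)$. More precisely, for each Boolean input $x$, presented as $(\sqrt J,x)$, the perturbed network predicts the output bit with probability at least $1-\delta$.
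\end{thm}

\begin{proof}
We use $\lambda=1$, so $\rho<1$. Choose an integer $L$ with $\rho^L\le1/30$. As in \citet{vn}, we alternate between computing and restoring the signal.

The core has a reference unit, whose value we write as $\alpha\sqrt J$, and two units $e^+,e^-$ for each wire. Call its state \emph{valid} if $\alpha>0$, all wire units are at most $4\alpha$, and $(e^+-e^-)/\alpha$ is within $1/6$ of the correct bit on every wire. A valid state has norm at most $6\alpha\sqrt J$. The input is valid, with $\alpha=1$ and $e^-=0$.

A gate layer copies the reference unit. For each gate it forms the sum $S$ of $e^+-e^-$ over the incoming wires, and outputs the pair
\[
\phi(2\alpha-3S),\qquad\phi(\alpha-3S).
\]
In a valid state, $|S|\le\alpha/3$ if all incoming bits are zero, and $S\ge2\alpha/3$ otherwise. So both outputs are at most $3\alpha$, and their difference is exactly $\alpha$ times the correct bit. The reference column of this layer has norm at most $\sqrt6$. The rest of the matrix has at most four nonzero entries, of absolute value $3$, in each row and column. The spectral norm is therefore at most $15$.

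A \emph{stage} is a gate layer divided by $15$, followed by $L-1$ identity layers. The core consists of $T$ stages and an output layer, which gives score $\alpha/4$ to bit $0$ and score $(e^+-e^-)/2$ to bit $1$. Thus $d=LT+1$, and all layers have norm at most one.

Suppose a stage starts in a valid state with scale $\alpha$, and the noise at each of its core units is at most $\alpha/(1500L)$. Then every core unit stays within $\alpha/1500$ of the value it would have in a noiseless stage. The stage ends in a valid state with scale at least $\alpha/30\ge\rho^L\alpha$, and the core has norm at most $6\alpha\sqrt J$ throughout. At the output layer the two scores differ by at least $\alpha/6$ in the correct direction, so the same noise bound gives a correct prediction.

We verify this noise bound by induction over the layers. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:pool} holds and all coordinates of all the $\xi_i$ are at most $r=\sqrt{2\ln(12Jd/\delta)}$ in absolute value. Let $\alpha_l$ be the scale after $l$ stages, and suppose the bound holds up to layer $i$, where $lL\le i<(l+1)L$. For $j\le i$ with $l'L\le j<(l'+1)L$,
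\[
\rho^{\,i-j}|s_j|\le\rho^{(l-l'-1)L}\cdot6\alpha_{l'}\sqrt J\le6\rho^{-L}\alpha_l\sqrt J.
\]
By Lemma~\ref{lem:pool} and \eqref{eq:core}, the noise at a core unit of layer $i+1$ is at most $12C\rho^{-L}r\sqrt{J/h}\,\alpha_l$. This is at most $\alpha_l/(1500L)$ when $C_\eps$ is large enough.
\end{proof}

\section{Comparison to Existing Bounds}

\citet{nbs} prove their perturbation bound for $\norm{U_i}_2\le\norm{W_i}_2/d$. At our threshold the noise in a square layer has spectral norm about $2\sigma\sqrt h\approx3.56\,\norm{W_i}_2$. Theorem~\ref{thm:function} shows that, for suitable networks, the whole factor $K$ in \eqref{eq:nbs} can be replaced by a constant, with the same form of prior and perturbation. The margin, the factor $d^2\ln(dh)$ and the product of the spectral norms then only affect how large $h$ and $d$ must be. Corollary~\ref{cor:kl} shows that the other factor, the width times the sum of the stable ranks, is present for every sufficiently wide and deep network. We do not propose padding as a way to get good numerical bounds. Its role is to show that the lower bound is exact.

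The limit on $\sigma$ in Theorem~\ref{thm:lower} applies to every analysis of isotropic Gaussian noise, including the data-dependent ones of \citet{exploring} and \citet{nk}. It does not cover anisotropic posteriors such as those of \citet{dr} and \citet{yi}. Nor is it a lower bound on the generalization error itself. Covering arguments give better worst-case bounds than \eqref{eq:nbs} \citep{bft}, and \citet{shamir} recently obtained a bound in terms of spectral and Frobenius norms that does not depend on the width.

\citet{coker} proved the closest earlier limitation that we know. For mean-field Gaussian posteriors, odd activations and fixed depth, they bound the change in the predictive mean by $O(KL^{d/2}/\sqrt h)$ when $KL\ge1$. For linear networks they find the order $KL^{d/2}h^{-(d-1)/2}$, which already contains the factor $h^{-1/d}$ that appears in $q_c(d,h)$. Their theorems exclude the ReLU, their constants grow exponentially with the depth, and they do not identify a threshold.

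\citet{he}, \citet{schoenholz} and \citet{pretorius} study the propagation of signals through random weights. The critical value $\sigma\sqrt h=\sqrt2$ of \citet{he} is the limit for networks without net inhibition. Indeed, suppose that $W_1,\dots,W_{d-1}$ have zero column sums. Then $\bar t=0$ throughout the proof of Theorem~\ref{thm:lower}. That proof now works with $\kappa=0$ and $Q=\nu=1/(2\lambda^2)$, because \eqref{eq:unit} at $t=0$ reduces to $ye^{1-y}\le1$. The idea that uniform inhibition stabilizes a random network is familiar in theoretical neuroscience \citep{vs,ks}, and our pool uses it. What we add is that no choice of weights does better.

For noisy Boolean gates, the exact thresholds of \citet{hw} and \citet{ep} concern formulas, and \citet{es} bound the tolerable noise for general circuits. Our noise model is different, and our results imply nothing about theirs. \citet{ms} and \citet{pw} show that Gaussian noise eventually erases information in analog systems of fixed size. The coupling step of Theorem~\ref{thm:lower} is in the spirit of the latter paper. Our results separate two time scales for this loss. Above $1.781\ldots$ it takes $O(\ln h)$ layers. Below, Theorem~\ref{thm:circuit} with $J=1$ preserves a bit through $e^{\Omega(h)}$ layers.

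\section{Proofs of Lemmas}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:unit}}]
By \eqref{eq:range}, $\kappa\le3/4$ and $Q\le1/2$. Since $\mu^2\le\psi$, we get $\psi/4\le H\le\psi$. The definitions of $\tau$ and $Q$ give $H(\tau)=\lambda^2\nu$, so $0<\nu\le Q$.

Let $\eta$ be the standard normal density, so that $\mu(t)=\eta(t)-tp(t)$. Then
\[
H'=-2\mu(1-\kappa p),\qquad H''=2p-2\kappa(p^2+\mu\eta).
\]
The number $\eta(t)$ is the covariance of $g$ and the indicator of $\{g>t\}$, so $\eta^2\le p(1-p)$. Also $|t|\eta(t)\le1/4$. Hence
\[
p^2+\mu\eta=p^2+\eta^2-t\eta p\le\tfrac54p,
\]
and $H''\ge p/8>0$.

For \eqref{eq:unit}, let $g,g'$ be independent standard normal variables and put
\[
R(a,b)=\tfrac12\phi(a)^2+\tfrac12\phi(b)^2-\kappa\phi(a)\phi(b)\ge0.
\]
A change of variables gives
\[
H(t)=\E R(g-t,g'-t)=e^{-t^2}\,\E\bigl[R(g,g')e^{-t(g+g')}\bigr].
\]
By H\"older's inequality, $\ln H(t)+t^2$ is convex. Moreover
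\[
\frac\kappa\nu=\frac{\kappa\lambda^2}{H(\tau)}\ge\frac{2\lambda^2}{\lambda+1/2}>1,
\]
so $\ln H(t)+\kappa t^2/\nu$ is convex as well. Since $1-\kappa p(\tau)=\kappa\lambda$, its derivative at $\tau$ is
\[
-\frac{2\lambda\tau\cdot\kappa\lambda}{\lambda^2\nu}+\frac{2\kappa\tau}\nu=0.
\]
Thus $\tau$ is its global minimizer. With $y=(q-\kappa t^2)/\nu$ this says
\[
H(t)\ge\lambda^2\nu\,e^{\kappa(\tau^2-t^2)/\nu}=\lambda^2e^{(Q-q)/\nu}\,\nu e^{y-1}.
\]
The inequality $e^{y-1}\ge y$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
Let $X=|(I-\kappa vv^\top)^{1/2}a|$, a $1$-Lipschitz function of $\mathbf g$. The coordinates of $a$ are independent and have variance at most one. By the Cauchy--Schwarz inequality and the convexity of $H$,
\begin{align*}
\E X^2&=\sum_j\psi(t_j)-\kappa\Bigl(\sum_jv_j\mu(t_j)\Bigr)^2-\kappa\sum_jv_j^2\operatorname{Var}a_j\\
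&\ge\sum_jH(t_j)-1\ \ge\ hH(\bar t)-1 .
\end{align*}
Since $\operatorname{Var}X\le1$, we have $(\E X)^2\ge hH(\bar t)-2$. Furthermore, uniformly in $\lambda$ and $\mathbf t$,
\[
hH(\bar t)\ge\tfrac h4\,\psi(\bar t)\ge\tfrac h4\,p\bigl(\sqrt{\ln h}+1\bigr)=h^{1/2-o(1)}.
\]
With probability at least $1-h^{-2}$ we have $X\ge\E X-2\sqrt{\ln h}$. On this event $X^2\ge(1-h^{-1/4+o(1)})\,hH(\bar t)$, which proves the lemma for large $h$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pool}}]
Write $Q=Q(\lambda)$, $\tau=\tau(\lambda)$ and $a_i=(s_i,b_i)$. Define $t_0=0$ and
\[
t_i=\sqrt{Q/h}\;\frac{\ip\one{b_i}}{|a_i|}\in[0,1].
\]
Given the first $i$ layers, the next pool is
\[
b_{i+1}=\sigma|a_i|\,\phi(\mathbf g-t_i\one),
\]
where $\mathbf g$ is a standard normal vector of dimension between $(1-c)h$ and $h$.

Let $\Lambda$ be a Lipschitz constant of $\frac12\ln\psi$ on $[0,1]$. Choose $\delta\in(0,0.1]$ with $e^{(2+16\Lambda)\delta}\le\theta^{-1/2}$, and write $e^{\pm\delta}$ for any factor in $[e^{-\delta},e^\delta]$. The functions $\psi$ and $\mu$ are bounded away from zero on $[0,1]$. For small $c$ and large $h$, Gaussian concentration therefore gives
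\[
|\phi(\mathbf g-t_i\one)|=\sqrt{h\psi(t_i)}\,e^{\pm\delta},\qquad
\ip\one{\phi(\mathbf g-t_i\one)}=h\mu(t_i)\,e^{\pm\delta},
\]
with conditional probability at least $1-e^{-ch}$. Assume that this holds in every hidden layer. In particular no $a_i$ vanishes.

Call an index $i\ge1$ \emph{noisy} if $|a_i|\le e^\delta|b_i|$. Every other index, including $0$, satisfies $|a_i|\le(1-e^{-2\delta})^{-1/2}|s_i|$. If $i+1$ is noisy, then
\begin{equation}\label{eq:step}
\frac{|a_{i+1}|}{|a_i|}\le\theta\lambda e^{2\delta}\sqrt{\frac{\psi(t_i)}{\psi(\tau)}}\le\theta\lambda\,e^{2\delta+\Lambda|t_i-\tau|},
\end{equation}
and
\[
t_{i+1}=G(t_i)\,e^{\pm3\delta},\qquad\text{where } G=\sqrt Q\,\mu/\sqrt\psi .
\]
The map $G$ takes values in $[0,1]$, and $G(\tau)=\mu(\tau)/\lambda=\tau$. It is also a contraction. To see this, note that $p(t)=\E[g\,\phi(g-t)]$, so the Cauchy--Schwarz inequality gives both $p^2\le\psi$ and $\mu^2\le p\psi$. Hence
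\[
|G'|=\sqrt Q\,\frac{p\psi-\mu^2}{\psi^{3/2}}\le\sqrt Q\,\frac p{\sqrt\psi}\le\frac34 .
\]
So $|t_{i+1}-\tau|\le\frac34|t_i-\tau|+4\delta$ whenever $i+1$ is noisy.

Now fix $i$, and let $j\le i$ be the last index that is not noisy. For $j\le l\le i$ we have $|t_l-\tau|\le(3/4)^{l-j}+16\delta$. Multiplying the bounds \eqref{eq:step} from $j$ to $i-1$,
\[
|a_i|\le e^{4\Lambda}\bigl(\theta\lambda e^{(2+16\Lambda)\delta}\bigr)^{i-j}|a_j|
\le\frac{e^{4\Lambda}}{\sqrt{1-e^{-2\delta}}}\;\rho^{\,i-j}|s_j|.\qedhere
\]
\end{proof}

\section{Conclusion}

We found the exact level of isotropic Gaussian weight noise, relative to the spectral norms, at which wide and deep ReLU networks stop being able to compute. This fixes the best constant that such a perturbation can give in a spectrally-normalized PAC-Bayes bound. The results are asymptotic, and we have not optimized the sizes at which they take effect. One related constant remains open. If the KL term itself is minimized over all networks that transmit a bit, then the Frobenius norm spent on inhibition also counts. For $d\gg\ln h$ and a centered prior, Corollary~\ref{cor:kl} gives at least $0.157$ nats per hidden unit, but we do not know the exact value.

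\end{document}
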